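# Graph Signal Clustering and Multiple Graph Estimation From Few Samples Without a Warm Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a graph Laplacian mixture, each unlabelled signal is smooth on one of $K$ unknown graphs with $p$ nodes. The guarantee for the GRACGE algorithm in this model assumes a starting point near the truth, bounded spectra and covariances, and more signals than nodes. We remove all three requirements. Suppose that every cluster has weight at least $\alpha$ and that the graphs have normalized separation $\delta$. A polynomial-time search over node pairs, guided by fourth moments, finds $K$ and initializes the EM algorithm from $\widetilde{\mathcal O}(\mathrm{poly}(1/\alpha,1/\delta)\log p)$ signals. The graphs may have arbitrary degrees, weights and condition numbers. From its first iteration on, EM labels every signal correctly and stays exponentially close to the estimator that knows the labels. For graphs supported on $s$ edges and sufficiently many signals, a final fusion step improves the Frobenius error from $\sqrt{K^3s\log p/n}$ to $\sqrt{Ks(K+\log p)/n}$. Lower bounds show that this rate is optimal for $s\asymp p$ and that polynomial dependence on $1/\delta$ is necessary.**

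***Index Terms*—Graph Laplacian mixture, signal clustering, EM algorithm, initialization, effective resistance, minimax rate.**

## I. Introduction

Signals recorded on one set of nodes often come from several populations, each with its own network. When the populations are unobserved, clustering and graph learning depend on each other. The graphs are needed to separate the signals, and separated signals are needed to learn the graphs.

Yuan, Soh, Yang, Guo and Quek [1] address this problem with a regularized Expectation-Maximization (EM) algorithm called GRACGE. Their main theorem bounds the Frobenius error by a geometrically decaying term plus a statistical term. For the group penalty, with model constants held fixed, the latter has order $\sqrt{K^3s\log p/n}$, where $s$ counts the edges in the union of the graphs.

That theorem does not say how to find the accurate starting point it assumes. It needs $n\gtrsim K^3s\log p$, and since connected graphs have $s\ge p-1$, it does not reach the regime $n\ll p$. Its bound on the covariance entries also fails for long paths and large planar grids.

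In this paper, we prove a guarantee without these restrictions.

First, we give an initialization for arbitrary connected weighted graphs. Its running time is polynomial in both $p$ and the reciprocal of the smallest cluster weight. At fixed weights and normalized separation, its sample size is nearly logarithmic in $p$. It also determines $K$, a task that [1] proposes for future work. The main observation is that the separation of the graphs is visible on a small set of node pairs, and that a greedy search finds such a set.

Second, we show that EM reaches the labelled-data estimator in one step and remains there, although all iterations use the same data. A single penalized fit then gives the improved Frobenius rate.

Section II reviews earlier work, and Section III sets up the model. Section IV describes the algorithm, Section V states its guarantees, and Section VI concludes. All proofs are in the appendices.

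## II. Related Work

Joint clustering and Laplacian learning is performed by K-graphs [2], by the graph Laplacian mixture model [3], and by the spectral method of [4]. Our EM iteration is of the type used in [3]. The analysis in [1] is close to that of Hao *et al.* [5] for sparse precision matrices, and both are local. Local EM theory for Gaussian mixtures is developed in [6]–[8]. Rapid convergence under strong separation goes back to [9], for spherical components.

The closest result without a warm start is due to Diakonikolas *et al.* [10], following the partial clustering method of [11]. They cluster Gaussians separated in relative Frobenius norm in time $\mathrm{poly}(p/\alpha)$ from $\widetilde{\mathcal O}(p^2/\alpha^6)$ samples, allowing general covariances and outliers. We borrow their principle of whitening the data and splitting along a quadratic form of large variance. For Laplacians at constant normalized separation, we reduce the dependence of the sample size on the dimension from quadratic to nearly logarithmic. Logarithmic dependence was known for clustering with few relevant features [12], which we do not assume. The recent work [13] treats two components with a common interaction matrix and a restricted class of label sequences.

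For a single Laplacian, Pavez [14] proved the rate $\sqrt{\log p/n}$ in symmetrized Stein loss, in parallel with [15] for M-matrices. Our Lemma 1 uses their argument. Frobenius minimax rates appear in [16], and structure learning without condition numbers in [17].

We also adapt kurtosis-based projection pursuit [18], volume maximization [19], [20], energy increment arguments [21], and the analysis of the group lasso [22].

*Notations:* $C$ and $c$ are sufficiently large and sufficiently small positive absolute constants, which may change between occurrences. We write $d=p-1$ and $H=\mathbf 1^\perp\subset\mathbb R^p$. Laplacians and covariances, including their inverses and determinants, are treated as operators on $H$. For a node pair $e=\{u,v\}$, $b_e$ is the difference of the $u$th and $v$th coordinate vectors. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## III. Preliminaries and Problem Formulation

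### A. Laplacians and Effective Resistances

Let $\mathcal L$ be the set of Laplacians $L=\sum_ew_eb_eb_e^\top$, $w_e\ge0$, of connected graphs. The effective resistances $R_e(L)=b_e^\top L^{-1}b_e$ satisfy Foster's identity
$$\sum_ew_eR_e(L)=d.\tag{1}$$
For positive numbers $S=(S_e)$, define
$$\mathcal M(S)=\arg\min_{L\in\mathcal L}\Big\{\sum_ew_eS_e-\log\det L\Big\}.\tag{2}$$
The objective is strictly convex and coercive. Its minimizer is characterized by $R_e(L)\le S_e$ for all $e$, with equality when $w_e>0$. In particular, $\mathcal M(R(L))=L$.

### B. The Mixture Model

For $\theta=(\mu,L)\in H\times\mathcal L$, let $f_\theta$ be the density of $\mathcal N(\mu,L^{-1})$ on $H$, and let $q_\theta(x)=(x-\mu)^\top L(x-\mu)$. Signals are projected onto $H$. They are independent, signal $i$ has hidden label $z_i=k$ with probability $g_k^*\ge\alpha$, and its conditional density is $f_{\theta_k^*}$. Thus $K\le1/\alpha$. Put $\Sigma_k=(L_k^*)^{-1}$ and $R_{ke}=R_e(L_k^*)$.

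### C. Problem Formulation

If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $L_k^*\Sigma_j$, the separation of graphs $j$ and $k$ is
$$\Delta_{jk}=\sum_{i=1}^d\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2\ \ge\ \frac{\|L_j^*-L_k^*\|_F^2}{\|L_j^*+L_k^*\|^2}.\tag{3}$$
The inequality holds because the sum equals $\|A^{-1/2}(L_j^*-L_k^*)A^{-1/2}\|_F^2$ for $A=L_j^*+L_k^*$.

We are given $\alpha$, a lower bound $\Delta=\delta d\le d$ on the separations, and a failure probability $\beta\le1/2$. The data are $n$ signals and an additional unlabelled pilot sample of size $n_0\le n$. We seek $K$, the $n$ labels, and the graphs. Throughout,
$$\ell=\log(n/\beta),\qquad \psi=K+\log p+\ell,\qquad \varepsilon=\sqrt{\psi/(\alpha n)}.$$

*Remark 1:* By (3), $\delta$ can be taken constant for unweighted graphs of bounded degree that differ in a constant fraction of their edges. This includes paths, trees and grids. The means are unrestricted and may coincide.

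## IV. The Algorithm

The initialization builds a binary tree of quadratic tests. Consider a tree vertex reached by a set $\mathcal K$ of components, with renormalized weights $\pi_k\ge\alpha$. For $x$ drawn from this sub-mixture, set
$$M=\mathbb E\,xx^\top,\qquad\langle a,a'\rangle_M=a^\top Ma',\qquad\|Q\|_M^2=\operatorname{tr}(QMQM).$$
We also write $\|a\|_M^2=\langle a,a\rangle_M$ for vectors. Define
$$T(a_1,a_2,a_3,a_4)=\mathbb E\prod_{i=1}^4a_i^\top x-\sum\langle a_{i_1},a_{i_2}\rangle_M\langle a_{i_3},a_{i_4}\rangle_M,$$
where the sum runs over the three pairings of $\{1,2,3,4\}$. For a subspace $U$, let $\Theta(U)$ be the sum of the squared entries of $T$ in an $M$-orthonormal basis of $U$. With a large absolute constant $C_0$, put
$$\begin{gathered}\tau=\frac{C_0\ell^2}{\alpha^4},\qquad\kappa=\frac{2^{11}}{\alpha^2},\qquad m_0=\Big\lceil\frac{8\tau}{\alpha^2}\Big\rceil,\qquad m_1=\Big\lceil\frac{8\tau\kappa^2}{\alpha\delta^2}\Big\rceil,\\ \eta=\frac{\alpha\delta^2}{36m_1\kappa^2},\qquad m_2=\Big\lceil\frac{51\tau^2}{\alpha^2\eta^2}\Big\rceil.\end{gathered}\tag{4}$$

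The pilot sample is divided into $\lceil2/\alpha\rceil$ equal batches. Each vertex takes a fresh batch, keeps the signals routed to it, and divides them into three parts. Steps 1 and 2 use the first part. If $\Delta<15m_1$, then $d<15m_1/\delta$, and we skip these two steps and take $U=H$.

**1) Conditioning:** Let $\rho_e$ be the length of a shortest interval containing at least a fraction $\alpha/2$ of the values $b_e^\top x_i$. For a set $F$ of pairs, let $v(F)$ be the $M$-Gram determinant of $\{b_e/\rho_e:e\in F\}$. Choose $m_0$ pairs one at a time, each maximizing an estimate $\hat v$. Then exchange single pairs for as long as some exchange at least doubles $\hat v$. Call the resulting set $F_0$, and let $U_0=\operatorname{span}\{b_e:e\in F_0\}$.

**2) Fourth-Moment Pursuit:** Start from $U=U_0$. In each of $m_2$ rounds, enlarge $U$ by the four vectors $b_e$, repetitions allowed, that maximize an estimate $\hat\Theta$ of the enlarged space. Both $\hat v$ and $\hat\Theta$ are medians of plug-in estimates over $\lceil C_0((m_0+4m_2)\log p+\ell)\rceil$ disjoint blocks.

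**3) Splitting:** On the second part, maximize the empirical variance of $x^\top Qx$ over symmetric $Q$ with range in $U$ and empirical norm $\|Q\|_{\hat M}=1$. This is an eigenvalue problem. If the maximum is at most $6$, the vertex is a leaf. Otherwise, evaluate the maximizing form on the third part and split at the midpoint of the largest gap between its values.

**4) EM Iteration:** Compute responsibilities $\Gamma_{ki}^{(t)}\propto g_k^{(t-1)}f_{\theta_k^{(t-1)}}(x_i)$, normalized over $k$. With $\Gamma=\Gamma^{(t)}$, set
$$N_k=\sum_i\Gamma_{ki},\quad\mu_k=\frac1{N_k}\sum_i\Gamma_{ki}x_i,\quad S_{ke}=\frac1{N_k}\sum_i\Gamma_{ki}\big(b_e^\top(x_i-\mu_k)\big)^2.\tag{5}$$
The update is $g_k^{(t)}=N_k/n$ and $\theta_k^{(t)}=(\mu_k,\mathcal M(S_k))$.

**5) Fusion:** Assign each signal to its most likely cluster and recompute (5) with these labels. With $\omega_{ke}=C_0\sqrt{N_k\psi}\,S_{ke}$, let $(\widetilde L_k)$ minimize
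$$\sum_kN_k\Big(\sum_ew_{ke}S_{ke}-\log\det L_k\Big)+\sum_e\Big(\sum_k\omega_{ke}^2w_{ke}^2\Big)^{1/2}.\tag{6}$$

> **Algorithm 1: Clustering and graph estimation by pursuit and EM.**
> **Input:** The signals, the pilot sample, and $\alpha,\delta,\beta$.
> 1. Grow the tree by Steps 1–3. Let $K$ be its number of leaves.
> 2. Label an unused pilot batch with the tree. Compute $\theta_k^{(0)}=(\mu_k,\mathcal M(S_k))$ from these labels, and set $g_k^{(0)}=1/K$.
> 3. Apply Step 4 to the $n$ signals one or more times.
> 4. Return the labels and the graphs from Step 5.

We count arithmetic operations and eigendecompositions. As in [1], convex programs are taken to be solved exactly.

## V. Theoretical Guarantees

### A. Notations

We measure errors by
$$\begin{aligned}D(L,L')&=\operatorname{tr}(L'L^{-1})+\operatorname{tr}(LL'^{-1})-2d,\\ \mathcal D(\theta,\theta')&=D(L,L')+(\mu-\mu')^\top(L+L')(\mu-\mu').\end{aligned}$$
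Here $\mathcal D$ is twice the sum of the two Kullback–Leibler divergences, and $D/d$ is the symmetrized Stein loss up to a constant. In terms of the eigenvalues of $LL'^{-1}$, we have $D=\sum_i(\lambda_i-1)^2/\lambda_i$. Consequently,
$$L\preceq(2+D)L',\qquad D(tL,L')\le CD+C(t-1)^2d\quad(\tfrac12\le t\le2).\tag{7}$$

Let $\mathcal S$ be the union of the true edge sets, and put
$$s=|\mathcal S|,\quad\bar\lambda=\max_k\|L_k^*\|,\quad\bar R=\max_{k,\,e\in\mathcal S}R_{ke},\quad B=\bar\lambda\bar R.$$
Then $s\ge d$ and $B\ge2$. Let $\hat\theta_k$ be the maximum likelihood estimate computed with the true labels, and let $\hat\theta_k^{-i}$ be the same estimate without signal $i$.

At a tree vertex, let $\Lambda(U)$ be the maximum of $\operatorname{Var}(x^\top Qx)$ over symmetric $Q$ with range in $U$ and $\|Q\|_M=1$. It is nondecreasing in $U$.

An event is *typical* if it fails with probability at most $e^{-4\ell}$. Each proof intersects $\mathcal O(n^2)$ typical events. Our hypotheses force $n\ge C$, so this costs at most $\beta/4$. By hypercontractivity, a quadratic polynomial $Y$ of a Gaussian vector typically satisfies
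$$|Y-\mathbb EY|\le C\ell\sqrt{\operatorname{Var}Y}.\tag{8}$$

### B. Key Ingredients

**1) Estimation With Known Labels:** The first lemma controls the M-step using only relative errors on node pairs.

*Lemma 1 (Stability):* Let $\epsilon\le1$. If $|\log(S_e/S_e')|\le\epsilon$ and $(b_e^\top(\mu-\mu'))^2\le\epsilon S_e$ for all $e$, then
$$\mathcal D\big((\mu,\mathcal M(S)),(\mu',\mathcal M(S'))\big)\le C\epsilon d.$$

*Lemma 2 (Labelled Error):* Let $\varepsilon\le c$. With probability at least $1-\beta/4$, the following hold for the labelled sample and for every sample obtained by deleting one signal.

(a) For all $k,e$, we have $N_k\ge\alpha n/2$, $|S_{ke}/R_{ke}-1|\le C\varepsilon$ and $|b_e^\top(\hat\mu_k-\mu_k^*)|\le C\varepsilon\sqrt{R_{ke}}$. Hence $\mathcal D(\hat\theta_k,\theta_k^*)\le Cd\varepsilon$.

(b) If $B^2s\varepsilon^2\le c$, then $\mathcal D(\hat\theta_k,\theta_k^*)\le CB^2s\varepsilon^2$, and the solution of (6) satisfies
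$$\sum_k\|\widetilde L_k-L_k^*\|_F^2\le C\bar\lambda^2B^2\,\frac{s\psi}{\alpha n}.\tag{9}$$

**2) Finding a Separating Subspace:** The initialization uses one assumption on the graphs.

*Assumption 1:* For all $j\ne k$, $\Delta_{jk}\ge\Delta=\delta d\ge C\alpha^{-5}\ell^2$.

At a vertex, write $\sigma_e^2=\min_{k\in\mathcal K}R_{ke}$. Call the estimates *accurate* if
$$\alpha\sigma_e/2\le\rho_e\le2\sigma_e,\qquad v/2\le\hat v\le2v,\qquad|\hat\Theta-\Theta|\le\eta^2/4\tag{10}$$
for all pairs $e$ and all sets of at most $m_0+4m_2$ pairs.

A pair may have vastly different resistances in different graphs. Step 1 either uses this disparity to separate the components or projects it away.

*Lemma 3 (Conditioning):* With accurate estimates, Step 1 makes $\mathcal O(m_0\log m_0)$ exchanges. Let $P$ be the $M$-orthogonal projection with kernel $U_0$. Either $\Lambda(U_0)\ge\tau$, or
$$\|Pb_e\|_M^2\le\kappa R_{ke}\quad\text{for all }e\text{ and all }k\in\mathcal K.\tag{11}$$

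The next lemma is the central step. The dimension bound on $U$ depends only on $\alpha$, $\delta$ and $\ell$.

*Lemma 4 (Pursuit):* Suppose that Assumption 1 holds, $|\mathcal K|\ge2$, and the estimates are accurate. Then the subspace passed to Step 3 satisfies $\Lambda(U)\ge\tau$.

**3) From Subspaces to Labels:**

*Lemma 5 (Correctness of the Tree):* Suppose that Assumption 1 holds and
$$n\ge n_0\ge\Big(\frac{C\ell}{\alpha\delta}\Big)^{C}\log p.\tag{12}$$
With probability at least $1-\beta/4$, the tree is built in $p^8\,\mathrm{poly}(n_0)$ operations, has $K$ leaves, and labels the unused pilot batch correctly.

Lemmas 1–5 are proved in Appendix B.

### C. Main Results

**Theorem 1 (Global Guarantee):** Let the true graphs be arbitrary connected weighted graphs, and let the means be arbitrary. Suppose that Assumption 1 and (12) hold. With probability at least $1-\beta$, Algorithm 1 finds $K$ in $p^8\,\mathrm{poly}(n_0)$ operations, and the following hold after one relabelling, simultaneously for all $t\ge1$.

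(i) Every signal is labelled correctly, and $\Gamma^{(t)}_{z_i,i}\ge1-e^{-c\Delta}$.

(ii) For every $k$,
$$\mathcal D(\theta_k^{(t)},\hat\theta_k)\le e^{-c\Delta},\qquad\frac1d\,\mathcal D(\theta_k^{(t)},\theta_k^*)\le C\sqrt{\frac{K+\log(pn/\beta)}{\alpha n}}.\tag{13}$$

(iii) If also $n\ge CB^2s\psi/\alpha$, the returned graphs satisfy (9).

*Proof:* See Appendix A-B. □

For fixed $\alpha,\delta,\beta$, condition (12) is met with $n=\log p\cdot(\log\log p)^{\mathcal O(1)}$. Parts (i) and (ii) involve no sparsity, degree or condition number. The first bound in (13) replaces the geometric optimization term of [1] by an error that is exponentially small after one iteration. Since the labels are exact, any labelled-data estimator, including one with any penalty from [1], can replace (6).

*Corollary 1:* In the setting of Theorem 1(iii), let $\alpha\asymp1/K$, $\bar\lambda,\bar R=\mathcal O(1)$, $\beta=1/p$ and $n\le p^{\mathcal O(1)}$. Then
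$$\Big(\sum_k\|\widetilde L_k-L_k^*\|_F^2\Big)^{1/2}\lesssim\sqrt{\frac{Ks(K+\log p)}n}.\tag{14}$$

*Proof:* Substitute into (9). □

Bounded spectra and bounded covariance entries imply $\bar\lambda,\bar R=\mathcal O(1)$. In the range $K=o(\log p)$ considered in [1], (14) improves the rate for the group penalty by a factor of $K$.

When a starting point is available, weaker conditions suffice, and the separation may also come from the means.

**Theorem 2 (Local Guarantee):** Let $r\ge1$, and suppose that for all $j\ne k$,
$$\Delta_{jk}+\frac1r(\mu_j^*-\mu_k^*)^\top(\Sigma_j+\Sigma_k)^{-1}(\mu_j^*-\mu_k^*)\ge\Delta\ge C(r\ell+\log p).\tag{15}$$
Here $\Delta$ may exceed $d$. Assume $\varepsilon\le c$, and either $d\varepsilon\le cr$ or $B^2s\varepsilon^2\le c$. Run Steps 4 and 5 from a point independent of the $n$ signals, with $g_k^{(0)}\ge\alpha/4$ and $\mathcal D(\theta_k^{(0)},\theta_k^*)\le r$ for all $k$. Then (i)–(iii) hold with probability at least $1-\beta/2$.

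*Proof:* See Appendix A-A. □

*Remark 2:* The separability condition of [1] is an almost sure bound on products of responsibilities, and we do not claim that it implies ours. For two equally weighted components on $H$, that product has essential supremum $1/4$ however distant the components are, because their densities cross. We therefore state separation through the parameters.

**Theorem 3 (Lower Bounds):** Let $p\ge C$ be even. Consider mixtures with zero means and equal weights, and let $n$ be the total number of signals.

(a) Let $K\ge2$ and $n\ge K^2(K+\log p)$. Over mixtures with $s\le Cp$, $\bar\lambda,\bar R\le C$ and $\min_{j\ne k}\Delta_{jk}\ge cd/K^2$, every estimator $(\check L_k)$, even one given the labels, satisfies
$$\sup\ \mathbb E\sum_k\|\check L_k-L_k^*\|_F^2\ge c\,\frac{Kp(K+\log p)}n.$$

(b) Let $K=2$ and $3\le n\le c/\delta$. No method recovers the partition of the signals with probability at least $1/2$ for every mixture with $\Delta_{12}\ge\delta d$.

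*Proof:* See Appendix A-C. □

## VI. Conclusion

Mixtures of separated graph Laplacians can be clustered exactly in polynomial time from far fewer signals than nodes, with no warm start and no regularity of the graphs. The resulting estimates are as accurate as those computed from labelled data.

These results are theoretical, and we report no experiments. The exponent in (12) is large and has not been optimized, and the search over four pairs is expensive. Finding the sharp dependence on $\alpha$ and $\delta$ remains open. Our initialization also does not cover clusters that differ only in their means.

## Appendix A: Proofs of Main Results

### A. Proof of Theorem 2

We work on the event of Lemma 2. It gives $\mathcal D(\hat\theta_k,\theta_k^*)\le r$, and the same for every $\hat\theta_k^{-i}$. By (15), each of $n,d,r,1/\alpha$ is at most $e^{\Delta/C}$. Fixed powers of these quantities can therefore be absorbed into exponentials in $\Delta$.

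*Step 1: One independent signal.* Let $x\sim f_{\theta_k^*}$ and fix $\vartheta=(\mu,L)$. We claim that, typically,
$$f_\vartheta(x)\ge e^{-Cr\ell}f_{\theta_k^*}(x)\quad\text{if }\mathcal D(\vartheta,\theta_k^*)\le r,\tag{16}$$
$$f_\vartheta(x)e^{q_\vartheta(x)/(4d)}\le e^{-c\Delta}f_{\theta_k^*}(x)\quad\text{if }\mathcal D(\vartheta,\theta_j^*)\le r,\ j\ne k.\tag{17}$$

For (16), put $A=\Sigma_k^{1/2}L\Sigma_k^{1/2}$ and $u=\Sigma_k^{-1/2}(\mu-\mu_k^*)$. The quadratic polynomial $\log(f_{\theta_k^*}/f_\vartheta)$ has mean at most $r/2$. Its variance is $\frac12\|A-I\|_F^2+\|Au\|^2\le\|A\|r\le3r^2$. Now apply (8).

For (17), the left side is at most $\sqrt2f_{\theta'}(x)$, where $\theta'=(\mu,(1-\frac1{2d})L)$. By (7), $\mathcal D(\theta',\theta_j^*)\le Cr$. Let $\Sigma'$ be the covariance of $\theta'$. The Bhattacharyya distance is
$$\mathsf b:=-\log\int\sqrt{f_{\theta'}f_{\theta_k^*}}=\tfrac12\mathsf S(\Sigma',\Sigma_k)+\tfrac14(\mu-\mu_k^*)^\top(\Sigma'+\Sigma_k)^{-1}(\mu-\mu_k^*),$$
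where $\mathsf S(A,A')=\log\det\frac{A+A'}2-\frac12\log\det(AA')$. In relative eigenvalues,
$$\mathsf S=\frac12\sum_i\log\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big)=-\frac12\sum_i\log\Big(1-\frac{(\lambda_i-1)^2}{(\lambda_i+1)^2}\Big).$$
Thus $\mathsf S(\Sigma',\Sigma_j)\le Cr$ and $\mathsf S(\Sigma_j,\Sigma_k)\ge\Delta_{jk}/2$. Sra [23] proved that $\sqrt{\mathsf S}$ is a metric on positive definite matrices, so $\mathsf S(\Sigma',\Sigma_k)\ge\Delta_{jk}/4-Cr$.

Also $\Sigma'\preceq Cr\Sigma_j$ and $(\mu-\mu_j^*)^\top\Sigma'^{-1}(\mu-\mu_j^*)\le Cr$. The mean term of $\mathsf b$ is therefore at least $c$ times the mean term of (15), minus $Cr$. Hence $\mathsf b\ge c\Delta$. Markov's inequality gives $f_{\theta'}(x)\le e^{-\mathsf b}f_{\theta_k^*}(x)$ except with probability $e^{-\mathsf b/2}$, which proves (17).

*Step 2: The observed signals.* Condition on the labels, and let $z_i=k$. Then $x_i$ is independent of $\theta^{(0)}$, of $\hat\theta_j$ for $j\ne k$, and of $\hat\theta_k^{-i}$. Adding the optimality inequalities for $\hat\theta_k$ and $\hat\theta_k^{-i}$ gives $f_{\hat\theta_k}(x_i)\ge f_{\hat\theta_k^{-i}}(x_i)$. Consequently, for both $\vartheta=\theta^{(0)}$ and $\vartheta=\hat\theta$,
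$$f_{\vartheta_j}(x_i)e^{q_{\vartheta_j}(x_i)/(4d)}\le e^{-c_1\Delta}f_{\vartheta_{z_i}}(x_i)\qquad\text{for all }i\text{ and }j\ne z_i,\tag{18}$$
with an absolute constant $c_1>0$ and additional failure probability at most $\beta/4$. The rest of the proof is deterministic.

*Step 3: The E-step.* Put $\nu=e^{-c_1\Delta/2}$. Call an iterate *good* if its weights are at least $\alpha/4$ and either it equals $\theta^{(0)}$ or $\mathcal D(\theta_k,\hat\theta_k)\le\sqrt\nu$ for all $k$. Let $\vartheta$ be $\theta^{(0)}$ or $\hat\theta$, respectively.

In the second case, the relative eigenvalues are within $2\nu^{1/4}$ of one, and the means are within Mahalanobis distance $\nu^{1/4}$. Thus
$$|\log f_{\theta_k}-\log f_{\hat\theta_k}|\le C\nu^{1/4}(d+q_{\hat\theta_k}).$$
Moreover, $\sum_{i:z_i=k}q_{\hat\theta_k}(x_i)\le nd$ by (1) and the optimality conditions for (2). In both cases we obtain $f_{\theta_{z_i}}(x_i)\ge cf_{\vartheta_{z_i}}(x_i)$ and $f_{\theta_j}\le Cf_{\vartheta_j}e^{q_{\vartheta_j}/(8d)}$. By (7),
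$$1+q_{\theta_j^*}\le Cr(1+q_{\vartheta_j})\le Crd\,e^{q_{\vartheta_j}/(8d)}.$$
Combining these bounds with (18), the responsibilities of a good iterate satisfy
$$\Gamma_{ji}\big(1+q_{\theta_j^*}(x_i)\big)\le C\alpha^{-1}rd\,e^{-c_1\Delta}\le\nu\qquad(j\ne z_i).\tag{19}$$

*Step 4: The M-step.* Fix $k,e$ and put $y_i=b_e^\top(x_i-\mu_k^*)/\sqrt{R_{ke}}$. Cauchy–Schwarz gives $y_i^2\le q_{\theta_k^*}(x_i)$, and Lemma 2 gives $\sum_{z_i=k}y_i^2\le2n$. By (19), the sums $\sum_i\Gamma_{ki}y_i^a$ for $a=0,1,2$ differ from their labelled values by at most $CKn\nu$.

The weighted mean and variance of the $y_i$ therefore differ from their labelled values by at most $C\alpha^{-2}\nu$, and the new weights are at least $\alpha/4$. Lemma 1 shows that the new iterate is within $Cd\alpha^{-2}\nu\le\sqrt\nu$ of $\hat\theta_k$ in $\mathcal D$, so it is good. Since $\alpha^{-2}\nu\le\varepsilon$, comparison with $L_k^*=\mathcal M(R(L_k^*))$ also gives error at most $Cd\varepsilon$ from $\theta_k^*$.

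Induction proves (ii), and (19) proves (i). Step 5 of the algorithm uses the true labels, so Lemma 2(b) gives (iii). □

### B. Proof of Theorem 1

Take $r=\Delta/(C'\ell)\ge1$, where $C'$ is twice the constant in (15). By (12), $d=\Delta/\delta\le\Delta n$, so $\log p\le\log(2\Delta)+\ell$. Assumption 1 now implies (15).

By Lemma 5, $\theta^{(0)}$ equals the labelled estimate from a batch of size $n'\ge\alpha n_0/4$. Apply Lemma 2(a) to this batch, with $\beta$ replaced by $\beta n'/n$ so that $\ell$ is unchanged. By (12),
$$\mathcal D(\theta_k^{(0)},\theta_k^*)\le Cd\sqrt{\psi/(\alpha n')}\le r.$$
Condition (12) also gives $\varepsilon\le c$ and $d\varepsilon\le cr$. The pilot sample is independent of the $n$ signals, so Theorem 2 applies. The failure probabilities sum to at most $\beta$. □

### C. Proof of Theorem 3

Divide the nodes into two halves of size $h=p/2$. All matchings below join the two halves.

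*(a)* Let $L_0$ be the Laplacian of a bounded-degree expander, so that $cI\preceq L_0\preceq CI$. Set
$$L_k^*=(1+k/K)L_0+aA_k,\qquad a^2=c'(K+\log p)/n,$$
where the $A_k$ are Laplacians of subsets of one perfect matching. For small $c'$, we have $L_k^*-L_j^*\succeq(c/K)I$ whenever $k>j$. By (3), these mixtures belong to the stated class.

If $K\ge\log p$, fix the matching. The Varshamov–Gilbert bound gives $e^{cKp}$ choices of the $K$ subsets at pairwise Hamming distance at least $cKp$. If $K<\log p$, let all $A_k$ be the Laplacian of the same perfect matching. At most $2^h\lceil h/2\rceil!$ matchings share half of their edges or more with a given one. Greedy selection thus gives $e^{cp\log p}$ matchings that pairwise differ in at least half of their edges.

In both cases, the squared Frobenius distances summed over $k$ are at least $cKpa^2$. The Kullback–Leibler divergences between labelled samples are at most $Cnpa^2=Cc'p(K+\log p)$. Fano's inequality gives the claim for small $c'$.

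*(b)* Let $a^2=16\delta\le1/4$, and let $A$ be the adjacency matrix of a perfect matching. The projection of $\mathcal N(0,I+aA)$ onto $H$ has precision
$$\frac{(1-a)I+a(I-A)}{1-a^2}.$$
This lies in $\mathcal L$, because the identity on $H$ is the Laplacian of a weighted complete graph. Give the two components independent uniform matchings. Their expected number of common edges is one. With probability at least $1-4/p$, they share at most half of their edges, and then (3) gives $\Delta_{12}\ge a^2p/16\ge\delta d$.

We use the second-moment calculation for correlated databases [24], [25]. Consider $N\le n$ unprojected signals from one component, averaged over its matching. Their $\chi^2$-divergence from independent standard Gaussians satisfies
$$1+\chi^2=\mathbb E\prod_jt_j^{Y_j},\qquad t_j=(1-a^{2j})^{-N},$$
where $Y_j$ counts the $j$-cycles of a uniform permutation of $h$ points. Indeed, the likelihood ratio of one correlated pair is a kernel with eigenvalues $1,a,a^2,\dots$, so a $j$-cycle contributes $(1-a^{2j})^{-1}$ per signal.

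The joint factorial moment of the $Y_j$ of orders $(u_j)$ is $\prod_jj^{-u_j}$ if $\sum_jju_j\le h$, and zero otherwise. Expanding in powers of $t_j-1$ gives
$$1+\chi^2\le\exp\Big(\sum_j(t_j-1)/j\Big)\le\exp(Cna^2).$$
For small $c$, the law of the data given any labels is therefore within total variation $1/10$ of one fixed law. The average success probability is at most $2^{1-n}+1/10<(1-4/p)/2$. □

## Appendix B: Proofs of Key Ingredients

### A. Proof of Lemma 1

Let $L=\mathcal M(S)$ and $L'=\mathcal M(S')$. The optimality conditions and (1) give
$$\operatorname{tr}(L'L^{-1})=\sum_ew_e'R_e(L)\le e^\epsilon\sum_ew_e'S_e'=e^\epsilon d.$$
By symmetry, $D(L,L')\le2(e^\epsilon-1)d$. The mean term is at most $\epsilon\sum_e(w_e+w_e')S_e\le C\epsilon d$. □

### B. Proof of Lemma 2

Fix one of the $n+1$ samples. A Chernoff bound shows that typically all $N_k\ge\alpha n/2$. Given the labels, the variables $N_kS_{ke}/R_{ke}$ have laws $\chi^2_{N_k-1}$ and are independent over $k$.

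Put $Z_{ke}=\sqrt{N_k}(1-S_{ke}/R_{ke})$. For a unit vector $u\in\mathbb R^K$, Bernstein's inequality gives
$$\langle u,Z_e\rangle\le\sqrt K+C\big(\sqrt t+t/\sqrt{\alpha n}\big)$$
except with probability $e^{-t}$. Take $t=C\psi$ and a union bound over the pairs and a $\frac12$-net of the sphere of size at most $5^K$. Typically, $\max_e\|Z_e\|\le C\sqrt\psi$. Gaussian tail bounds control the means, and Lemma 1 completes (a).

For (b), put $\gamma_{ke}=\widetilde w_{ke}-w_{ke}^*$ and $\xi_{ke}=N_k(R_{ke}-S_{ke})/\omega_{ke}$. Then $\|\xi_e\|\le1$ if $C_0$ is large. By optimality in (6), there are subgradients $u_e$ of the Euclidean norm at $(\omega_{ke}\widetilde w_{ke})_k$ such that
$$N_k\big(S_{ke}-R_e(\widetilde L_k)\big)+\omega_{ke}u_{ke}\ge0,$$
with equality when $\widetilde w_{ke}>0$. Since $D_k:=D(\widetilde L_k,L_k^*)=\sum_e\gamma_{ke}(R_{ke}-R_e(\widetilde L_k))$, this yields
$$\sum_kN_kD_k\le\sum_e\big\langle(\omega_{ke}\gamma_{ke})_k,\ \xi_e-u_e\big\rangle.$$
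The terms with $e\notin\mathcal S$ are nonpositive. With $X^2=\sum_kN_k\|\widetilde L_k-L_k^*\|_F^2$, Cauchy–Schwarz bounds the sum of the others by $C\bar R\sqrt{s\psi}\,X$.

On the other hand, $D_k=\|(L_k^*)^{-1/2}(\widetilde L_k-L_k^*)\widetilde L_k^{-1/2}\|_F^2$ and $\|\widetilde L_k\|\le\bar\lambda+X\sqrt{2/(\alpha n)}$. Hence
$$\frac{X^2}{\bar\lambda\big(\bar\lambda+X\sqrt{2/(\alpha n)}\big)}\le\sum_kN_kD_k\le C\bar R\sqrt{s\psi}\,X.$$
If $B^2s\varepsilon^2\le c$, it follows that $X\le C\bar\lambda B\sqrt{s\psi}$. This proves (9), and also $D_k\le CB^2s\varepsilon^2$.

The same argument applies to (6) restricted to a single graph, whose solution is $\hat L_k/(1+C_0\sqrt{\psi/N_k})$. By (7), $D(\hat L_k,L_k^*)\le CB^2s\varepsilon^2+Cd\varepsilon^2$. The mean term is at most $Cd\varepsilon^2$, by (a) and the calculation in Lemma 1. Finally, $d\le B^2s$. □

### C. Proof of Lemma 3

Write $\bar b_e=b_e/\rho_e$ and measure distances in the $M$-norm. The vectors $\bar b_e$ span $H$, and $m_0\le m_1\le d$ whenever Step 1 is run.

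Let $h_t$ be the distance of the $t$th greedy vector from the span of its predecessors. By (10), every $\bar b_e$ is within $2h_t$ of that span. The $t$th largest eigenvalue of the Gram matrix of any $m_0$ of the vectors is therefore at most $4m_0h_t^2$. So the greedy determinant is within a factor $(4m_0)^{m_0}$ of the maximum, which bounds the number of exchanges.

Let $h=\max_e\|P\bar b_e\|_M$. If $h^2\le512/\alpha^2$, then (11) follows from $\rho_e\le2\sigma_e$. Suppose that $h^2>512/\alpha^2$. At termination, no exchange increases $v$ by more than a factor $8$. Each selected vector thus has squared distance at least $h^2/8$ from the span of the others.

Some $k$ has $R_{ke}=\sigma_e^2$ on a set $F\subseteq F_0$ with $|F|\ge\alpha m_0$. The Gram matrix $G$ of $\{\bar b_e:e\in F\}$ satisfies $\operatorname{tr}G^{-1}\le8|F|/h^2$. Hence $u\ge|F|/2$ of its eigenvalues $\gamma_i$ are at least $h^2/16$. For corresponding orthonormal eigenvectors $c_i$, the vectors $a_i=\gamma_i^{-1/2}\sum_ec_{ie}\bar b_e$ are $M$-orthonormal. By (10),
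$$\sum_{i\le u}a_i^\top\Sigma_ka_i\le\frac{16}{h^2}\sum_{e\in F}\frac{R_{ke}}{\rho_e^2}\le\frac{128u}{\alpha^2h^2}\le\frac u4.$$
Also, $\alpha\mu_k^*\mu_k^{*\top}\preceq M$ gives $\sum_i(a_i^\top\mu_k^*)^2\le1/\alpha\le u/4$.

For $Q=\sum_ia_ia_i^\top$, we have $\|Q\|_M^2=u$. The mean of $x^\top Qx$ is $u$ under the sub-mixture and at most $u/2$ under component $k$. Its variance is therefore at least $\alpha u^2/4$, and
$$\Lambda(U_0)\ge\alpha u/4\ge\alpha^2m_0/8\ge\tau.\qquad\square$$

### D. Proof of Lemma 4

Suppose, for a contradiction, that the final subspace has $\Lambda(U)<\tau$.

*Step 1: Consequences of small variance.* In $M$-orthonormal coordinates on $U$, let component $k$ have mean $\nu_k$, covariance $C_k$ and second moment $I+E_k$. Then $\sum_k\pi_kE_k=0$ and $\|\nu_k\|^2\le1/\pi_k$. Testing with the quadratic form $E_k$ gives $\pi_k\|E_k\|_F^2\le\tau$. By the Gaussian fourth-moment formula,
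$$T_{abcd}=\sum_k\pi_k\big(E_{k,ab}E_{k,cd}+E_{k,ac}E_{k,bd}+E_{k,ad}E_{k,bc}-2\nu_{k,a}\nu_{k,b}\nu_{k,c}\nu_{k,d}\big).$$
It follows that
$$\sqrt{\Theta(U)}\le3K\tau+2K/\alpha\le5\tau/\alpha.\tag{20}$$

If $\Delta<15m_1$, then $U=H$, and $\|C_k-I\|_F\le\phi:=2\sqrt{\tau/\alpha}$. For $j\ne k$, at most $4\phi^2$ eigenvalues of $A=C_j+C_k$ are below one. The matrix $A^{-1/2}(C_j-C_k)A^{-1/2}$ has operator norm at most one and squared Frobenius norm $\Delta_{jk}$. In an eigenbasis of $A$, the rows and columns of the small eigenvalues contribute at most $8\phi^2$, and the remaining block contributes at most $4\phi^2$. Thus $\Delta\le48\tau/\alpha$, contrary to Assumption 1.

We may therefore assume $\Delta\ge15m_1$. Since $\Lambda(U_0)<\tau$, Lemma 3 gives (11).

*Step 2: A separating quadratic form.* Take $j\ne k$ in $\mathcal K$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $L_k^*\Sigma_j$. Exchanging $j$ and $k$ inverts them. Since $\lambda+\lambda^{-1}-2\ge4(\frac{\lambda-1}{\lambda+1})^2$,
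$$\sum_{i>3m_1}(\lambda_i-1)+\sum_{i\le d-3m_1}(\lambda_i^{-1}-1)\ge4(\Delta-6m_1)-6m_1\ge2\Delta.$$
We may thus order the two components so that the first sum is at least $\Delta$.

Write $L=L_k^*=\sum_ew_eb_eb_e^\top$, and set
$$a_e=\sqrt{w_e}\,Pb_e,\qquad A=L^{1/2}P^\top MPL^{1/2}.$$
By (1) and (11),
$$\operatorname{tr}A=\sum_e\|a_e\|_M^2\le\kappa d.$$
Choose a subspace $W\subset H$ of codimension exactly $3m_1$ such that every $y\in W$ has three properties:

- $L^{1/2}y$ is $M$-orthogonal to $U_0$;
- $y^\top L^{1/2}\mu_k^*=0$;
- $y$ is orthogonal to the top $m_1$ eigenvectors of $A$.

These impose at most $m_0+1+m_1\le3m_1$ linear constraints. Let $\Pi$ be the Euclidean projection onto $W$, and put
$$Q=L^{1/2}\Pi L^{1/2}=PL^{1/2}\Pi L^{1/2}P^\top.$$

The mean of $x^\top Qx$ is $d-3m_1$ under component $k$. Under component $j$, it is at least $\sum_{i>3m_1}\lambda_i$, by the variational principle for eigenvalues. The two means differ by at least $\Delta$. Also $\|\Pi A\Pi\|\le\kappa d/m_1$. Hence
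$$\operatorname{Var}(x^\top Qx)\ge\frac{\alpha\Delta^2}2,\qquad\|Q\|_M^2=\|\Pi A\Pi\|_F^2\le\frac{\kappa^2d^2}{m_1}.\tag{21}$$

We next expand $Q$ in the vectors $a_e$. The vectors $y_e=\sqrt{w_e}L^{-1/2}b_e$ satisfy $\sum_ey_ey_e^\top=I$. So the matrix $G_{ef}=y_e^\top(I-\Pi)y_f$ has $\|G\|_F^2=3m_1$, and $\Pi=\sum_{e,f}c_{ef}y_ey_f^\top$ with $c_{ef}=\mathbb 1\{e=f\}-G_{ef}$. By Cauchy–Schwarz,
$$Q=\sum_{e,f}c_{ef}a_ea_f^\top,\qquad\sum_{e,f}|c_{ef}|\,\|a_e\|_M\|a_f\|_M\le(1+\sqrt{3m_1})\kappa d\le3\sqrt{m_1}\,\kappa d.\tag{22}$$

*Step 3: Every round makes progress.* Let $V\supseteq U_0$ be the subspace at the start of a round, so that $\Lambda(V)<\tau$. Let $P_V$ be the $M$-orthogonal projection onto $V$, and put $Q_V=P_VQP_V^\top$. Then $\|Q_V\|_M\le\|Q\|_M$.

Contracting $T$ with two copies of a symmetric matrix gives $T(Q,Q)=\operatorname{Var}(x^\top Qx)-2\|Q\|_M^2$. By (21) and (4),
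$$T(Q,Q)-T(Q_V,Q_V)\ge\frac{\alpha\Delta^2}2-(\tau+2)\frac{\kappa^2d^2}{m_1}\ge\frac{\alpha\Delta^2}4=\eta\,(3\sqrt{m_1}\,\kappa d)^2.$$
Expand the left side using (22). There must be pairs $e_1,\dots,e_4$, with all $a_{e_i}\ne0$, such that
$$\big|T(a_{e_1},\dots,a_{e_4})-T(P_Va_{e_1},\dots,P_Va_{e_4})\big|\ge\eta\prod_{i=1}^4\|a_{e_i}\|_M.\tag{23}$$

The space $V'=V+\operatorname{span}(b_{e_1},\dots,b_{e_4})$ contains these four vectors, because $V\supseteq U_0$. By Pythagoras, $\Theta(V')-\Theta(V)$ is the squared Frobenius norm on $V'$ of the difference tensor in (23). It is therefore at least $\eta^2$.

By (10), the enlargement chosen by the algorithm gains at least $\eta^2/2$. After $m_2$ rounds, $\Theta(U)\ge m_2\eta^2/2>25\tau^2/\alpha^2$, contradicting (20). □

### E. Proof of Lemma 5

We argue by induction down the tree. The set $\mathcal K$ at a vertex is determined by earlier batches. Condition on them, and consider the signals of the fresh batch whose true labels lie in $\mathcal K$. They are independent draws from the sub-mixture. Typically, they make up at least a fraction $\alpha/2$ of the batch, and each of the three parts contains every component of $\mathcal K$. The splitting argument below, applied to the ancestors, shows that they are exactly the signals routed to the vertex, on an intersection of typical events.

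*Accuracy of the scales.* By the Dvoretzky–Kiefer–Wolfowitz inequality, typically the empirical mass of every interval is within $\alpha/8$ of its probability, for every $b_e^\top x$. Some interval of length $2\sigma_e$ has probability at least $0.68\alpha$. The density is at most $1/(\sqrt{2\pi}\sigma_e)$. These facts give the bounds on $\rho_e$ in (10).

*Accuracy of the moments.* Every subspace used has dimension at most
$$m=\max\{m_0+4m_2,\ 15m_1/\delta\}\le(C\ell/(\alpha\delta))^C.$$
Fix such a subspace and an $M$-orthonormal basis. Under each component, each coordinate of $x$ is Gaussian with second moment at most $1/\alpha$. By the Marcinkiewicz–Zygmund inequality, the error of an empirical moment of degree two or four from $N$ signals has $L^u$-norm at most
$$Cu^{5/2}\alpha^{-2}N^{-1/2},\qquad u\ge2.\tag{24}$$

Suppose that all these errors are at most $\xi\le c/m^2$. The empirical second-moment matrix is then within $m\xi$ of the identity in operator norm. Its determinant and inverse square root are within $Cm^2\xi$ of $1$ and $I$. Thus the plug-in determinant ratio, the plug-in value of $\Theta$, and the empirical squared norm and variance of every $Q$ with $\|Q\|_M=1$ all have error at most $(Cm/\alpha)^C\xi$. The basis is used only in this analysis, since these statistics do not depend on it.

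By (12), and (24) with $u=2$, each block gives the accuracy in (10) for a fixed set of pairs with probability at least $3/4$. There are at most $p^{2(m_0+4m_2)}$ such sets. Hoeffding's inequality for the medians shows that (10) is typical.

The second part of the batch is independent of $U$. By (24) with $u=C\ell$, typically every symmetric $Q$ with range in $U$ satisfies
$$\tfrac12\|Q\|_M^2\le\|Q\|_{\hat M}^2\le2\|Q\|_M^2,\qquad\big|\widehat{\operatorname{Var}}(x^\top Qx)-\operatorname{Var}(x^\top Qx)\big|\le\|Q\|_M^2.\tag{25}$$

*Splitting.* Component $k$ has second moment $M_k\preceq M/\pi_k$, so
$$\operatorname{Var}_k(x^\top Qx)=2\operatorname{tr}(QM_kQM_k)-2(\mu_k^{*\top}Q\mu_k^*)^2\le2\pi_k^{-2}\|Q\|_M^2.\tag{26}$$
If $|\mathcal K|=1$, then (25) and (26) bound the empirical maximum by $6$, and the vertex is a leaf.

If $|\mathcal K|\ge2$, Lemma 4 and (25) show that the maximum is at least $(\tau-1)/2>6$. The maximizing form has true variance at least $(\tau-1)/2-2$, and variance at most $4/\alpha^2$ within each component. Its component means therefore have variance at least $\tau/4$ and range at least $\sqrt\tau$. Two consecutive means differ by at least $\alpha\sqrt\tau=\sqrt{C_0}\,\ell/\alpha$.

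By (8), the value of the form at a fresh signal is typically within $\zeta=C\ell/\alpha$ of its component mean, where $C$ does not depend on $C_0$. Choose $C_0$ so that $\alpha\sqrt\tau\ge10\zeta$. The largest gap on the third part then has length at least $8\zeta$. Its midpoint is at distance at least $3\zeta$ from every component mean and has component means on both sides. The test thus divides $\mathcal K$ into two nonempty sets and typically sends a fresh signal to the side of its component.

The tree consequently has $K$ leaves and $2K-1$ vertices, so one batch remains unused. We have intersected $\mathcal O(Kn_0)$ typical events. Each greedy round or exchange examines at most $p^8$ candidates at cost $\mathrm{poly}(n_0)$ each, which gives the operation count. □
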